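# An Exponential Gap Between Local and Joint Privacy in Reinforcement Learning with Linear Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a linear representation that makes exploration efficient with a trusted server also does so with an untrusted one. We show that it does not. We consider Markov Decision Processes (MDPs) of horizon $H$ whose optimal $Q$-function is exactly linear in $d$ known features, and which become linear MDPs once a single unknown feature is added. Under joint differential privacy (DP), this class admits regret $\widetilde O(\mathrm{poly}(d,H)\sqrt K/\epsilon)$ over $K$ episodes. Under local DP, every algorithm has regret $\Omega(HK)$ for $2^{\Omega(\min\{d,H\})}$ episodes. This holds even with rank-four transitions, a large suboptimality gap, and state distributions that all policies share up to a factor of three. If the linear MDP condition is relaxed to Bellman completeness, two actions suffice to force linear regret for $2^{\Omega(\min\{d,H\}^{1/4})}$ episodes. Both lower bounds are unconditional. They extend to robust shuffling and secure aggregation when users may be idle.

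## 1 INTRODUCTION

A learning system that handles personal data has to decide who may see that data. Differential privacy (Dwork and Roth, 2014) has two main forms in online reinforcement learning (RL). Under joint DP (JDP), a server stores the trajectories and controls what its decisions reveal (Vietri et al., 2020). Under local DP (LDP), each user randomizes their trajectory before the server sees it (Garcelon et al., 2021). In tabular MDPs, linear contextual bandits and linear-mixture MDPs, removing the trusted server increases the number of users needed only polynomially.

Luyo et al. (2021) studied both models with linear representations. They obtained local privacy in the model-based setting but not in the model-free one, and identified a difficulty: a value-based method must re-evaluate old transitions whenever its value function changes, while a locally private user reports only once. This raises a basic question. Is re-evaluation a limitation of particular algorithms, or can it make local privacy infeasible for a representation that is otherwise easy to learn with?

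We prove that it can be infeasible. We keep $Q^\star$ exactly linear and withhold from the learner one feature of the dynamics. Under local privacy, exponentially many users are then needed (Thm. 1). In a slightly larger class this remains true with two actions (Thm. 3). In both classes, joint privacy allows $\sqrt K$ regret with polynomial factors (Thm. 4), through an algorithm that uses raw data only to re-evaluate old trajectories. To our knowledge, this is the first superpolynomial separation of the two privacy models for online RL with a linear $Q^\star$. Our lower bounds make no claim about the case where no feature is missing. Tab. 1 collects the results.

| Source | Setting | JDP regret | LDP regret |
|---|---|---|---|
| Chen et al. (2025) | linear bandit, i.i.d. contexts | $\sqrt K+1/\epsilon$ | $\sqrt K/\epsilon$ |
| Luyo et al. (2021) | linear mixture | $\sqrt{K/\epsilon}$ | $K^{3/4}/\sqrt\epsilon$ |
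| Luyo et al. (2021) | linear MDP | $K^{3/5}/\epsilon^{2/5}$ | none given |
| Thms. 1, 4 | linear MDP, one missing feature | $\sqrt K/\epsilon$ | $\Omega(HK)$ up to $K=2^{\Omega(\min\{d,H\})}$ |
| Thms. 3, 4 | Bellman complete, one missing feature, two actions | $\sqrt K/\epsilon$ | $\Omega(K)$ up to $K=2^{\Omega(\min\{d,H\}^{1/4})}$ |

*Table 1: Upper bounds omit polynomial factors in $d,H$ and logarithms. In the last two rows $Q^\star$ is linear in the known features, and the lower bounds are shown for $\epsilon\le1$, $\delta=0$.*

## 2 PRELIMINARIES

We work with MDPs of horizon $H$, with a finite action set $\mathcal A$, known rewards $r_h(s,a)\in[0,1]$ and unknown transitions $p_h$. Each state records its stage $h$. Episodes start from a known state $s_1$; random initial states are covered by prepending one stage. We write $p_hv(s,a)$ for the expectation of $v$ at the next state, and $V^\pi,V^\star$ for values at $s_1$.

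The learner knows a map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$. For $\theta=(\theta_1,\dots,\theta_H)$, let $Q_{\theta,h}=\phi^\top\theta_h$, $V_{\theta,h}=\max_aQ_{\theta,h}(\cdot,a)$ and $V_{\theta,H+1}=0$. Let $\pi_\theta$ be the greedy policy, with fixed tie-breaking.

**Assumption 1 (Linear $Q^\star$).** For every $h$, $Q^\star_h=\phi^\top\theta^\star_h$ at all state-action pairs of stage $h$, with $\|\theta_h^\star\|_2\le B:=2H\sqrt d$.

This assumption alone does not allow efficient learning, even without privacy (Weisz et al., 2021). We combine it with one of two conditions on the dynamics. In both, $\psi:\mathcal S\times\mathcal A\to\mathbb R^m$ may depend on the MDP and is not given to the learner.

**Assumption 2 (Linear MDP with $m$ missing features).** There is a $\psi$ such that, for every $h$ and every bounded $v$, the functions $r_h$ and $p_hv$ are linear in $(\phi,\psi)$.

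**Assumption 3 (Bellman completeness with $m$ missing features).** There is a $\psi$ such that, for every $h$ and $\theta$, the function $r_h+p_hV_{\theta,h+1}$ is linear in $(\phi,\psi)$.

Asm. 2 implies Asm. 3. For $m=0$ they are, up to normalization, the conditions of Jin et al. (2020) and Zanette et al. (2020).

### 2.1 Privacy-Preserving Exploration

User $k$ runs a policy $\pi_k$ and obtains a trajectory $\tau_k$. Policies may be randomized and may depend on the history of the episode. The regret is $R(K)=\sum_{k\le K}(V^\star-V^{\pi_k})$. For privacy, a user is a tree that specifies the state reached after each action sequence (Vietri et al., 2020).

**Definition (Joint DP).** An algorithm is $(\epsilon,\delta)$-JDP if, for every $k$, the actions of all other users and the final policy are $(\epsilon,\delta)$-DP with respect to replacing user $k$.

**Definition (Local DP).** A randomizer $\mathcal M$ is $(\epsilon,\delta)$-private if $\mathbb P(\mathcal M(\tau)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\tau')\in E)+\delta$ for all trajectories $\tau,\tau'$ and events $E$. An $(\epsilon,\delta)$-LDP algorithm chooses $\pi_k$ and such a randomizer $\mathcal M_k$ from the past messages and its own randomness. It observes only $\mathcal M_k(\tau_k)$.

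We also consider the shuffle model, which Luyo et al. (2021) proposed as a way around the cost of local privacy. We use its robust form (Balcer et al., 2021).

**Definition (Robust shuffle DP).** The server adaptively splits the users into consecutive batches. At the start of a batch $I$, it chooses $\pi_k$ and an arbitrary randomizer $\mathcal M_k$ for each $k\in I$. It observes only $\sum_{k\in I}\mathcal M_k(\tau_k)$, where the sum is a multiset union (shuffling) or a sum in an abelian group (secure aggregation). The algorithm is robustly $(\epsilon,\delta)$-private if, for every $I'\subseteq I$ with $|I'|>|I|/2$, the sum over $I'$ is $(\epsilon,\delta)$-DP with respect to replacing one trajectory.

In this last model we let some users be *idle*: they have an empty trajectory and incur no regret. In the protocol of Luyo et al. (2021), these are users who start in an absorbing state without reward.

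## 3 LOCAL PRIVACY IN LINEAR MDPS WITH A MISSING FEATURE

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $2^{33}\le A\le2^{d/2}$ and
$$N=c\,\min\left\{2^H,\ \Big(\frac{d}{\log_2A}\Big)^{\log_2A}\right\}^{c}.$$
If $K(e^\epsilon/N+\delta)\le1/64$, then every $(\epsilon,\delta)$-LDP algorithm has
$$\mathbb E[R(K)]\ge HK/64$$
on some MDP with at most $A$ actions that satisfies Asms. 1 and 2 with $m=1$. Moreover, in this MDP:

1. every transition kernel has rank at most four;
2. at every reachable state, each suboptimal action has gap at least $H/64$;
3. at every stage, the state distributions of any two policies are within a factor $3$ pointwise.

For $A=2^{d/2}$ we get $N=2^{\Omega(\min\{d,H\})}$. The regret then has the largest possible order for exponentially many episodes, even if $\epsilon$ is a small multiple of $\min\{d,H\}$. States and actions are still described by $O(d)$ bits, apart from the stage index.

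For $A\le d$ and $H\ge\log_2^2d$ we get $N=d^{\Omega(\log A)}$, which is superpolynomial as soon as $A\to\infty$. By the third property, the difficulty does not come from reaching the relevant states. We have not optimized the constants.

**Remark 1 (Approximate DP).** The theorem requires $\delta=O(1/K)$, which is the usual regime. Some restriction is necessary, because publishing one's trajectory with probability $\delta$ is $(0,\delta)$-private.

**Remark 2 (Shuffling and Secure Aggregation).** Thms. 1 and 3 also hold for robustly shuffle private algorithms, with half the regret, when every second user is idle. This is part of Lem. 2. The JDP bound of Thm. 4 allows idle users, so the separation persists.

### 3.1 Proof Sketch of Theorem 1

Let $M_0$ and $(M_u)$ be finite MDPs that differ only in their transitions. The key $u$ is uniform on a finite set. Let $P_u^\pi T$ and $P_0^\pi T$ be the expectations of a function $T$ of the trajectory under $\pi$ in $M_u$ and $M_0$. We call the family *$\eta$-hidden* if
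$$\mathbb E_u\,|P_u^\pi T-P_0^\pi T|\le\eta$$
for every policy $\pi$ and every $[0,1]$-valued $T$, neither depending on $u$.

**Lemma 2.** Suppose that the family is $\eta$-hidden, that total rewards lie in $[0,\bar H]$, and that $V_u^\star\ge V_0^\star+\Delta$ for all $u$. Let $K(e^\epsilon\eta+\delta)\le\Delta/(2\bar H)$. On average over $u$, every $(\epsilon,\delta)$-LDP algorithm has expected regret at least $\Delta K/2$. If the even-numbered users are idle, every robustly $(\epsilon,\delta)$-private shuffle algorithm has expected regret at least $\Delta K/4$.

The work lies in hiding a family while keeping $Q^\star$ linear, since a linear signal is easy to detect with local noise. In our construction each stage has its own key. The key selects entries of the observed state, and these entries encode the best action. The immediate payoff $g$ is nearly uncorrelated with every test that does not know the key. It is also uniformly close to a linear function $f$.

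The difference $f-g$ is paid through the next state. That state is drawn from one of two distributions, which have different optimal values but look alike without the *next* key. Thus $Q^\star$ is exactly linear, and each key is protected by the following one.

Because $f-g$ is small, it can be paid even though half of the remaining episodes end at each stage. The last key is unprotected, but its stage is reached with exponentially small probability. A trusted server avoids this chain by testing all keys on the same stored trajectories. Apps. C and D give the proofs.

## 4 LOCAL PRIVACY WITH TWO ACTIONS

The exponential case of Thm. 1 uses exponentially many actions. Under Asm. 3, two are enough.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $N=c\,2^{c\min\{d,H\}^{1/4}}$. If $K(e^\epsilon/N+\delta)\le1/\min\{d,H\}$, then every $(\epsilon,\delta)$-LDP algorithm has $\mathbb E[R(K)]\ge K$ on some MDP with two actions that satisfies Asms. 1 and 3 with $m=1$.

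**Remark 3 (Statistical Queries).** Both families are also hard for non-private learners that see only expectations of $[0,1]$-valued functions of trajectories, up to an adversarial error $\alpha$. Answer every query according to $M_0$. By Markov's inequality, all of the first $n$ answers are valid for $M_u$ except with probability $n\eta/\alpha$. The resulting policy does not depend on $u$, so it is at least $\Delta/2$-suboptimal except with probability $2\bar H\eta/\Delta$.

### 4.1 Proof Sketch of Theorem 3

At each stage the user guesses the sign of a secret linear form of the observation. The resulting gain or loss is owed to the user and repaid in $L$ equal installments. The outstanding amount is linear in the recent observations, and $Q^\star$ equals this amount plus known terms.

An installment is paid by tilting a secret parity of the next observation. This changes the expected absolute value of the next linear form, which benefits only a user who knows the next key. The tilt can carry only a small payment, and any excess is paid visibly as reward.

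For a user without the keys, the $L$ pending gains have random signs and nearly cancel, so the visible payment is almost never needed. The stakes halve every $L$ stages, which makes the final settlement exponentially small. The missing feature is the size of the tilt. App. E gives the proof.

## 5 JOINT PRIVACY WITH MISSING FEATURES

We now show that a trusted server can learn the whole class without knowing $\psi$. Define the total temporal-difference error
$$Z_\theta(\tau)=\sum_{h=1}^H\big[Q_{\theta,h}(s_h,a_h)-r_h(s_h,a_h)-V_{\theta,h+1}(s_{h+1})\big],$$
with $Z_\theta=0$ for idle users. The finite net $\Theta$ and the parameters $\bar Z,J,\xi,\Gamma$ are set in App. F.1.

> **Algorithm 1: Private elimination with re-evaluation**
>
> For epochs $t=1,\dots,J$, until $K$ users have been served:
>
> *Server's side.* For $t'<t$, let $S_{t'}(\theta)$ be the sum of $Z_\theta(\tau_k)$ over epoch $t'$. Set
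> $$F_t(\theta)=\sqrt K\,V_{\theta,1}(s_1)-\max_{t'<t}\big(|S_{t'}(\theta)|-\xi\big)_+,$$
> where an empty maximum is $0$. Publish $\theta^t\in\Theta$, drawn with probability proportional to $\exp\big(\epsilon F_t(\theta)/(8\bar ZJ)\big)$.
>
> *User's side.* Each arriving user $k$ runs $\pi_{\theta^t}$, sends $\tau_k$ to the server, and publishes $\widetilde Z_k=Z_{\theta^t}(\tau_k)+\mathrm{Lap}(4\bar Z/\epsilon)$.
>
> If $t<J$, the epoch ends once the sum of its values $\widetilde Z_k$ reaches $\Gamma$.

**Theorem 4.** Let $\epsilon,p\in(0,1]$. Alg. 1 is $(\epsilon,0)$-JDP. Under Asms. 1 and 3, for any fixed set of idle users, with probability at least $1-p$,
$$R(K)=\widetilde O\big((d+m)^3H^{9/2}\sqrt K/\epsilon\big).$$

The bound does not depend on the number of actions. Its purpose is to complete the separation: the polynomial factors are not optimized, and the algorithm is not computationally efficient.

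**Remark 4 (Re-evaluation).** Raw data enters Alg. 1 only through $S_{t'}(\theta)$. These sums can be obtained locally if $V^\star_h$ is also linear in a known $d$-dimensional feature map, with the same norm bounds. Choose the net among those $\theta$ for which every $V_{\theta,h}$ has this form. Then $Z_\theta(\tau)$ is linear, with polynomially bounded coefficients, in the vector of at most $2dH+1$ numbers that lists the features along $\tau$ and its total reward.

Users can release this vector with Laplace noise, which gives all the sums up to $\widetilde O(\mathrm{poly}(d,H)\sqrt K/\epsilon)$. The regret proof in App. F then applies with rank $D=2dH+1$ and a larger $\xi$. It gives the same polynomial order of regret under LDP. The nonlinearity of $V^\star$ is therefore essential to our lower bounds.

### 5.1 Proof Sketch of Theorem 4

**Privacy analysis.** The epoch boundaries are functions of published values. Each user affects one Laplace release and at most $J$ draws of the exponential mechanism.

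**Regret analysis.** Each $\theta^t$ is nearly optimistic and has small error on all earlier epochs. Its own epoch ends only when its error there is large. The matrix of expected errors has rank at most $H(d+m)$, so this happens $\widetilde O(H(d+m))$ times. Each epoch contributes about $\Gamma$ to the regret.

## 6 CONCLUSIONS

An exactly linear $Q^\star$, low-rank dynamics, a large gap and uniform coverage of states do not together suffice for efficient locally private exploration. The first two already suffice under joint privacy. The ability to re-evaluate old data can therefore save exponentially many users.

Two questions remain. Is local privacy polynomial under Asms. 1 and 2 when the number of actions is constant? Does the shuffle lower bound hold without idle users?

# Appendix

## A Related Work

**Private exploration.** Local privacy has a polynomial cost in tabular MDPs (Garcelon et al., 2021; Richard, 2026), linear-mixture MDPs (Luyo et al., 2021; Liao et al., 2021) and linear contextual bandits (Chen and Rakhlin, 2025; Chen et al., 2025). For JDP in linear MDPs, Ngo et al. (2022) state a $\sqrt K$ bound. He and Zhou (2026) report gaps in that analysis and prove a $K^{3/5}$ bound under Bellman completeness and coverability.

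Alg. 1 combines their use of the exponential mechanism on an optimistic score with elimination by average Bellman error (Jiang et al., 2017; Du et al., 2021). Stopping a policy once its error is detected, to obtain $\sqrt K$ regret, appears in Dong et al. (2020).

**Lower bounds for local privacy.** Kasiviswanathan et al. (2011) related local privacy to statistical queries and used parities to separate it exponentially from central privacy. Chen and Rakhlin (2025) develop this connection for interactive problems. The class of parities has no low-dimensional linear representation over the reals, so that separation does not give one under Asm. 1. Dagan and Feldman (2020) prove exponential bounds for linear models, but for non-interactive protocols, whereas our server adapts after every user.

Lem. 2 is a version of the statistical query argument, and its shuffle part follows the hybrid idea of Cheu and Ullman (2021). Clm. 5 is a form of the pattern matrix bound of Sherstov (2011).

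**Hardness of linear $Q^\star$.** We borrow nearly orthogonal action features from Du et al. (2020) and Weisz et al. (2021), geometrically decreasing stakes from the latter, and geometrically decreasing survival from Wang et al. (2021). Weisz et al. (2022) spread one large decision over many small ones. These instances are hard without privacy, so they cannot separate privacy models. The bounds of Kane et al. (2022, 2023) concern running time and rest on complexity assumptions.

The new ingredient here is to pay the nonlinear part of the Bellman equation through next-state distributions that only the next key can distinguish. This keeps the rank small, so that the instances are statistically easy, while hiding them from every local randomizer.

## B Table of Notations

| Symbol | Meaning |
|---|---|
| $\mathcal X=\{\pm1\}^{\ell\times n}$ | observations; $\mathbb E_x$ is the uniform average |
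| $j\in[n]^\ell$ | pointer, selecting one entry in each row |
| $x[j]=(x_{1,j_1},\dots,x_{\ell,j_\ell})$ | selected word |
| $j^h$ | pointer of stage $h$ |
| $\widehat F(S)=\mathbb E_w[F(w)\prod_{i\in S}w_i]$ | Fourier coefficient, for $w$ uniform on $\{\pm1\}^\ell$ |
| $\Pi_{[-1,1]}$ | projection onto $[-1,1]$ |

Densities on a hypercube are taken with respect to the uniform distribution.

## C Analysis of Hidden Families: Proof of Lem. 2

Let $\zeta=e^\epsilon\eta+\delta$.

**One message.** Fix a policy $\pi$, an $(\epsilon,\delta)$-private randomizer $\mathcal M$ and a trajectory $\tau_0$. Let $f_\tau$ be the density of $\mathcal M(\tau)$ with respect to a common dominating measure. Set $\bar f_\tau=\min\{f_\tau,e^\epsilon f_{\tau_0}\}$. Privacy gives $\int(f_\tau-\bar f_\tau)\le\delta$.

For each message $y$, the function $\tau\mapsto\bar f_\tau(y)$ takes values in $[0,e^\epsilon f_{\tau_0}(y)]$. Since the family is $\eta$-hidden,
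$$\mathbb E_u\int\Big|\sum_\tau\big(P_u^\pi(\tau)-P_0^\pi(\tau)\big)\bar f_\tau(y)\Big|\,dy\le e^\epsilon\eta .$$
Replacing $\bar f$ by $f$ adds at most $2\delta$ to the integral. Total variation is half the $L_1$ distance, so
$$\mathbb E_u\,\mathrm{TV}\big(\mathcal M\circ P_u^\pi,\ \mathcal M\circ P_0^\pi\big)\le\zeta.\tag{1}$$

**One batch.** In the shuffle model, fix a batch $I$ with its policies and randomizers. It contains at least $\lfloor|I|/2\rfloor$ idle users. Switch the active users from $M_0$ to $M_u$ one at a time.

When user $k$ is switched, group their message with those of the idle users. By robustness, this partial sum is an $(\epsilon,\delta)$-private randomizer of $\tau_k$, and the randomizer does not depend on $u$. For fixed $u$, the other messages are independent of it and have the same law before and after the switch. Adding them cannot increase total variation.

By (1), the laws of the batch output under $M_u$ and $M_0$ are at average distance at most $\zeta$ times the number of active users. For an LDP algorithm the same statement is (1) itself, with batches of size one.

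**The interaction.** Fix the server's random seed. The total variation between two sequential processes is at most the expected sum of their one-step conditional distances, where the expectation may be taken under either process. Take it under $M_0$, where the history does not depend on $u$. The laws of the server's view at the time it chooses $\pi_k$ are then at average distance at most $(k-1)\zeta$. Hence
$$\mathbb E_u\mathbb E_{M_u}[V_u^{\pi_k}]\le\mathbb E_{M_0}\mathbb E_u[V_u^{\pi_k}]+\bar H(k-1)\zeta\le V_0^\star+\bar H\eta+\bar H(k-1)\zeta\le V_0^\star+\Delta/2.$$
The second inequality applies the hiding property to the total reward divided by $\bar H$. Every active user therefore contributes at least $\Delta/2$ to the expected regret. $\square$

## D Analysis of the Rank-Four Family: Proof of Thm. 1

### D.1 Construction

Fix integers $q\ge1$ and $n\ge2^{20}$, and set $t=32q$ and $\ell=2^{17}q$. Clm. 6 provides $(\beta_i,\gamma_i)\in\mathbb F_2\times\mathbb F_2^t$, for $i\in[\ell]$, such that the codewords
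$$C(z,y)=\big((-1)^{\beta_iz+\gamma_i\cdot y}\big)_{i\in[\ell]},\qquad (z,y)\in\mathbb F_2\times\mathbb F_2^t,$$
have the following properties.

- **(C1)** $\big|\sum_iC(z,y)_i\big|\le\ell/32$ whenever $(z,y)\ne(0,0)$.
- **(C2)** $\gamma_S:=\sum_{i\in S}\gamma_i\ne0$ whenever $1\le|S|\le q$.

The entrywise product of $C(z,y)$ and $C(z',y')$ is $C(z+z',y+y')$. By (C1), codewords with different indices have inner product at most $\ell/32$ in absolute value. In particular, they are distinct.

Let $\Xi=\mathbb F_2^t\setminus\{\gamma_S:|S|\le q\}$. Its complement has at most $(e\ell/q)^q\le2^{19q}\le2^{t-13}$ elements. Define
$$G(y)=\frac1{|\Xi|}\sum_{\gamma\in\Xi}(-1)^{\gamma\cdot y}.$$
Then $G(0)=1$. For $y\ne0$ the sum over all of $\mathbb F_2^t$ vanishes, so $|G(y)|\le2^{t-13}/|\Xi|\le1/32$.

The action set is $\mathbb F_2^t\cup\{\circ\}$, where $\circ$ is a default action. For $w\in\{\pm1\}^\ell$, put $f(w,\circ)=g(w,\circ)=1/2$. For $a\in\mathbb F_2^t$, put
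$$f(w,a)=\frac{\langle C(0,a),w\rangle}{\ell},\qquad g(w,a)=\begin{cases}G(y+a)&\text{if }w=C(0,y),\\0&\text{if }w=C(1,y),\\f(w,a)&\text{otherwise.}\end{cases}$$
Thus $|f|,|g|\le1$ and $|f-g|\le1/16$ everywhere. Moreover,
$$\max_af(C(0,y),a)=1,\qquad\max_af(C(1,y),a)=1/2.\tag{2}$$
The maxima are attained at $a=y$ and $a=\circ$ respectively, with margin at least $15/32$.

Let $H\ge3$, $H_1=\lceil H/2\rceil$ and $W=H-H_1\ge H/3$. The key is $u=(j^2,\dots,j^{H_1})$, a list of independent uniform pointers. Let $\rho_z$ be the density of $C(z,y)$ for uniform $y$. Let $\mu_h^z$ be the distribution on $\mathcal X$ with density $\rho_z(x[j^h])$.

The states are $s_1$, the *live* states $x\in\mathcal X$ at stages $2,\dots,H_1$, and two absorbing states, win and lose. The reward is $1$ in state win at stages $h>H_1$, and $0$ otherwise. In $M_u$, every action at $s_1$ leads to $\mu_2^0$. At a live state of stage $h<H_1$, with $f,g$ evaluated at $(x[j^h],a)$,
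$$p_h(\cdot\mid x,a)=\Big(\frac14+\frac g8\Big)\delta_{\rm win}+\Big(\frac14-\frac g8\Big)\delta_{\rm lose}+\Big(\frac14+2(f-g)\Big)\mu_{h+1}^0+\Big(\frac14-2(f-g)\Big)\mu_{h+1}^1.\tag{3}$$
All four weights lie in $[1/8,3/8]$. At stage $H_1$, a live state moves to win with probability $19/32+f/8$, and to lose otherwise.

In the reference model $M_0$, all live observations are uniform. At a live state of stage $h<H_1$, the user wins with probability $1/4+\mathbf 1\{a=\circ\}/16$, stays live with probability $1/2$, and loses otherwise. A user who is live at stage $H_1$ loses.

### D.2 Structure of the MDPs

**Optimal values.** We claim that at every live state of $M_u$,
$$Q_h^\star(x,a)=W\Big(\frac{19}{32}+\frac{f(x[j^h],a)}8\Big).\tag{4}$$
This holds at stage $H_1$ by definition. If it holds at stage $h+1$, then by (2), $V^\star_{h+1}/W$ equals $23/32$ on the support of $\mu^0_{h+1}$ and $21/32$ on that of $\mu^1_{h+1}$. By (3),
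$$\frac{Q_h^\star}W=\frac14+\frac g8+\frac14\cdot\frac{44}{32}+2(f-g)\cdot\frac2{32}=\frac{19}{32}+\frac f8 .$$
This proves (4), and gives $V_u^\star=23W/32$. In $M_0$ the winning probability is at most $\frac5{16}\sum_{i\ge0}2^{-i}=\frac{20}{32}$. So we may take $\Delta=H/32$ and $\bar H=H$.

**Features.** We use five indicator coordinates: $s_1$, win, lose, live, and live with $a=\circ$. We add a block of $\ell n$ coordinates $C(0,a)_i\,x_{i,i'}/\sqrt{\ell n}$, set to zero unless the state is live and $a\ne\circ$. Dividing this vector by $\sqrt2$ gives $\phi$. It has norm at most one and does not depend on $u$.

For $a\neq\circ$, $f$ is the inner product of the block with the vector $\big(\sqrt{n/\ell}\,\mathbf 1\{i'=j^h_i\}\big)_{i,i'}$, whose norm is $\sqrt n$. At non-live states, $Q_h^\star$ does not depend on the action and is at most $W$. By (4), Asm. 1 holds with $\|\theta_h^\star\|_2^2\le2W^2(5+n/64)\le H^2d$ whenever $d\ge\ell n+5$.

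Let $\psi=g(x[j^h],a)$ at live states and $\psi=0$ elsewhere. The rewards and all transition weights are linear in $(\phi,\psi)$, so Asm. 2 holds with $m=1$.

**The three properties.** Every kernel is a mixture of at most four fixed distributions, so it has rank at most four.

By (2) and (4), the gaps at reachable live states are at least $15W/256\ge H/64$. At other reachable states all actions are optimal.

Under every policy, the user is live at stage $h\in\{2,\dots,H_1\}$ with probability exactly $2^{2-h}$. Each transition weight out of a live state varies by a factor of at most $3$ over states and actions. Summing over the stage at which mass enters a given state proves the third property.

### D.3 The Family Is Hidden

Fix $\pi$ and $T$. View an episode as a sequence of moves $h=2,\dots,H_1$. If the user is still live, move $h$ generates the observation $x$, the action $a$ and an outcome $o\in\{\text{win},\text{lose},\text{continue}\}$. Let $T_h(u)$ be the expectation of $T$ when moves up to $h$ follow $M_u$ and later moves follow $M_0$. Then $T_1=P_0^\pi T$ and $T_{H_1}=P_u^\pi T$.

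Let $2\le h<H_1$. Condition on $j^2,\dots,j^{h-1}$ and on the earlier moves, all with outcome "continue". The pointer $j^h$ is still uniform. Under $M_u$ the observation has density $\rho(x[j^h])$, where $\rho=\alpha\rho_0+(1-\alpha)\rho_1$ and $\alpha\in[0,1]$ is fixed by the conditioning.

Let $\bar T(x,a,o)\in[0,1]$ be the conditional expectation of $T$ when the episode is completed in $M_0$. It does not depend on $j^h$. Write $p^0(o\mid a)$ for the outcome probabilities of $M_0$, and define
$$T'(x)=\sum_{a,o}\pi(a\mid x)\,p^0(o\mid a)\,\bar T(x,a,o),\qquad T'_a(x)=\pi(a\mid x)\big(\bar T(x,a,\text{win})-\bar T(x,a,\text{lose})\big).$$
These functions take values in $[-1,1]$. The two models have the same outcome probabilities for $a=\circ$. Hence the conditional contribution to $T_h-T_{h-1}$ is, with $w=x[j^h]$,
$$\mathbb E_x\big[T'(x)(\rho(w)-1)\big]+\frac18\sum_{a\in\mathbb F_2^t}\mathbb E_x\big[T'_a(x)\rho(w)g(w,a)\big].\tag{5}$$

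The relevant Fourier coefficients are
$$\widehat{\rho_z}(S)=\pm\mathbf 1\{\gamma_S=0\},\qquad\widehat{\rho\, g(\cdot,a)}(S)=\alpha\,\mathbb E_y\big[G(y+a)(-1)^{\gamma_S\cdot y}\big]=\pm\frac{\alpha\,\mathbf 1\{\gamma_S\in\Xi\}}{|\Xi|}.$$
By (C2) and the definition of $\Xi$, the coefficients of both $\rho-1$ and $\rho\,g(\cdot,a)$ vanish for $|S|\le q$. Their other coefficients are bounded by $1$ and $1/|\Xi|$ respectively. Since $n\ge2^{20}$,
$$\omega^2:=\sum_{i>q}\binom\ell in^{-i}\le\sum_{i>q}\Big(\frac{2^{19}}n\Big)^i\le\Big(\frac{2^{19}}n\Big)^q\le n^{-q/20}.$$
By Clm. 5, the absolute value of (5) has average at most $\big(1+2^t/(8|\Xi|)\big)\omega\le2\omega$ over $j^h$.

Move $h$ takes place with probability $2^{2-h}$. Therefore $\mathbb E_u|T_h-T_{h-1}|\le2^{3-h}\omega$ for $h<H_1$, and $|T_{H_1}-T_{H_1-1}|\le2^{2-H_1}$. Summing shows that the family is $\eta$-hidden with
$$\eta=4n^{-q/40}+4\cdot2^{-H/2}.\tag{6}$$

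### D.4 Choice of the Parameters

Take $c=2^{-45}$ and $\Lambda=\log_2A$. If $d<2^{38}$ or $H<3$, then $N\le1$, using $(d/\Lambda)^\Lambda\le 2^d$, and there is nothing to prove. Otherwise set
$$q=\big\lfloor\min\{\Lambda/33,\ 2^{-38}d\}\big\rfloor\ge1,\qquad n=\lceil d/(2\ell)\rceil .$$
Then $\ell\le2^{-21}d$, so $n\ge2^{20}$ and $\ell n+5\le d$. We pad $\phi$ with zeros. The number of actions is $2^{32q}+1\le A$.

Since $\ell\le2^{12}\Lambda$, we have $n\ge2^{-13}d/\Lambda$, and hence $n^2\ge d/\Lambda$. Since $\Lambda\le d/2$, we have $q\ge2^{-38}\Lambda$. Thus $n^{q/40}\ge(d/\Lambda)^{c\Lambda}$, and (6) gives $\eta\le1/N$. Lem. 2 with $\Delta=H/32$ and $\bar H=H$ completes the proof. $\square$

## E Analysis of the Two-Action Family: Proof of Thm. 3

### E.1 Construction

Let $\ell\ge6$ with $\ell\equiv2\pmod4$, and set
$$n=2,\qquad L=32\ell^3,\qquad H_0=(\ell+1)L,\qquad d_0=2\ell L+2.$$
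Assume $d_0\le\min\{d,H\}$, and note that $H_0\le d_0$.

For $w\in\{\pm1\}^\ell$, let $\Sigma(w)$ be the sum and $\chi(w)$ the product of its entries. For uniform $w$, let $\kappa_0=\mathbb E|\Sigma(w)|$ and $\kappa_1=\mathbb E[|\Sigma(w)|\chi(w)]$. Clm. 7 gives $1\le\kappa_0\le\ell$ and $\kappa_1\ge(2\ell)^{-1/2}$.

Stage $i$ has a key $u_i=(j^i,\sigma_i)$, drawn uniformly and independently from $[2]^\ell\times\{\pm1\}$. It defines the linear form $Y_i(v)=\sigma_i\Sigma(v[j^i])$ on $\mathbb R^{\ell\times2}$. The stakes are
$$\lambda_i=\frac{2^{-i/L}}{2\ell}\quad\text{for }2\le i\le\ell L,\qquad\lambda_i=0\quad\text{for all other integers }i.$$

A state at stage $h$ is a tuple $(o,x,v_{h-L+1},\dots,v_{h-1})$. Here $o\in\{0,1\}$, and the other entries belong to $\mathcal X\cup\{0\}$. In $s_1$ all entries are zero. The reward is $r_h=o\,\mathbf 1\{h\le H_0\}$, and the actions are $a\in\{\pm1\}$.

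Given a state and an action, put $v_h=ax$ and $y_i=\lambda_iY_i(v_i)\in[-\frac12,\frac12]$, with $y_i=0$ when $\lambda_i=0$. Define the installment and the outstanding amount by
$$I_h=\frac1L\sum_{i=h-L+1}^hy_i,\qquad U_h=\sum_{i=h-L+1}^h\frac{L-h+i}L\,y_i.$$
Split the installment into a tilt and a remainder:
$$b_h=\Pi_{[-1,1]}\Big(\frac{I_h}{\kappa_1\lambda_{h+1}}\Big),\qquad g_h=I_h-\kappa_1\lambda_{h+1}b_h,\tag{7}$$
with $b_h=0$ when $\lambda_{h+1}=0$. Then $|g_h|\le|I_h|\le1/2$.

In $M_u$, the next state stores $(v_{h-L+2},\dots,v_h)$. Its bit $o'$ is Bernoulli with mean $1/2+g_h$. Independently, its observation $x'\in\mathcal X$ has density $1+b_h\chi(x'[j^{h+1}])$. The reference model $M_0$ is the same with $b_h=g_h=0$.

### E.2 Structure of the MDPs

**Optimal values.** Let $e_h=\sum_{i>h}\big(\frac12\mathbf 1\{i\le H_0\}+\kappa_0\lambda_i\big)\le H_0$. We claim that at every state-action pair of $M_u$,
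$$Q_h^\star=r_h+U_h+e_h.\tag{8}$$
For $h\ge H_0$ we have $U_h=e_h=0$ and there is no later reward, so (8) holds.

Let $h<H_0$ and assume (8) at stage $h+1$. The definitions give $U_{h+1}=U_h-I_h+y_{h+1}$ along every transition. Maximizing over the next action,
$$V_{h+1}^\star(s')=o'+U_h-I_h+\lambda_{h+1}\big|\Sigma(x'[j^{h+1}])\big|+e_{h+1}.$$
By (7), its expectation is
$$\tfrac12+g_h+U_h-I_h+\lambda_{h+1}(\kappa_0+\kappa_1b_h)+e_{h+1}=U_h+e_h.$$
This proves (8).

In particular, $V_u^\star=e_1$, while every policy has value $(H_0-1)/2$ in $M_0$. The difference is $\kappa_0\sum_i\lambda_i\ge(L-1)/(4\ell)\ge2$. We take $\Delta=2$ and $\bar H=H_0$.

**Features.** Let $\phi(s,a)=d_0^{-1/2}(1,o,v_{h-L+1},\dots,v_{h-1},ax)$, padded with zeros. Its norm is at most one. The function $U_h$ is linear in $(v_i)_i$, with at most $\ell L$ nonzero coefficients, each at most $1/(2\ell)$ in absolute value. By (8), Asm. 1 holds with $\|\theta_h^\star\|_2^2\le d_0(H_0^2+1+L)\le4H^2d$.

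For any $\theta$, the function $V_{\theta,h+1}(s')$ is an affine function of $(o',v_{h-L+2},\dots,v_h)$ plus the absolute value of a linear form in $x'$. Its expectation is therefore affine in $(g_h,b_h,v_{h-L+2},\dots,v_h)$. By (7), $g_h$ is linear in $(\phi,b_h)$. Hence Asm. 3 holds with the single missing feature $\psi=b_h$.

### E.3 The Family Is Hidden

Fix $\pi$. In this subsection, expectations are over both the keys and the trajectory of $\pi$ in $M_u$.

**The remainder is small.** We show that
$$\mathbb E|g_h|\le2^{-\ell}\quad\text{for every }h\ge1.\tag{9}$$
If $h\ge\ell L$, then $I_h$ involves only indices $i>(\ell-1)L$. For these, $|y_i|\le\ell\lambda_i\le2^{-\ell}$, which gives (9).

Now let $h<\ell L$. Let $\mathcal F_i$ be generated by $u_1,\dots,u_i$ and the trajectory up to action $a_i$. Fix $i\ge2$ and condition on $\mathcal F_{i-1}$. The law of $(j^i,o_i,x_i,a_i)$ does not involve $\sigma_i$, because the policy does not depend on the keys. So $\sigma_i$ is a uniform sign independent of these variables. The word $x_i[j^i]$ has density $1+b_{i-1}\chi$. By Clm. 7, for every real $s$,
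$$\mathbb E\big[e^{sY_i(v_i)}\mid\mathcal F_{i-1}\big]=\mathbb E_w\big[\cosh(s\Sigma(w))(1+b_{i-1}\chi(w))\big]\le e^{\ell s^2}.$$

The variable $X=LI_h/\lambda_{h+1}$ is a sum of at most $L$ of the $Y_i(v_i)$, with deterministic weights $\lambda_i/\lambda_{h+1}\in[0,2]$. Iterating the last inequality gives $\mathbb Ee^{sX}\le e^{4\ell Ls^2}$. By Chernoff's bound,
$$\mathbb P(g_h\ne0)=\mathbb P(|X|>\kappa_1L)\le2\exp\Big(-\frac{\kappa_1^2L}{16\ell}\Big)\le2e^{-\ell}.$$
Since $|g_h|\le1/2$, this proves (9).

**The tilt is hidden.** Fix $T$. Let $T_h(u)$ be its expectation when the transitions out of stages $1,\dots,h$ follow $M_u$ and the later ones follow $M_0$. The two models have the same transitions from stage $H_0$ on. Hence $T_0=P_0^\pi T$ and $T_{H_0-1}=P_u^\pi T$.

Condition on $\mathcal F_h$. Let $\bar T(o',x')\in[0,1]$ be the expectation of $T$ given the next state, when the episode is completed in $M_0$. Put $T'(x')=\frac12\big(\bar T(0,x')+\bar T(1,x')\big)$. The conditional contribution to $T_h-T_{h-1}$ is
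$$b_h\,\mathbb E_{x'}\big[T'(x')\chi(x'[j^{h+1}])\big]+g_h\,\mathbb E_{x'}\Big[\big(1+b_h\chi(x'[j^{h+1}])\big)\big(\bar T(1,x')-\bar T(0,x')\big)\Big].$$
The second term is at most $|g_h|$ in absolute value. The pointer $j^{h+1}$ is still uniform, so by Clm. 5 the first term has average absolute value at most $2^{-\ell/2}$. Together with (9), this shows that the family is $\eta$-hidden with $\eta=2H_02^{-\ell/2}$.

### E.4 Choice of the Parameters

Take the largest admissible $\ell$ with $d_0=64\ell^4+2\le\min\{d,H\}$. If there is none, then $\min\{d,H\}$ is bounded and the theorem is vacuous for small $c$.

Otherwise $\ell=\Omega(\min\{d,H\}^{1/4})$ and $\eta\le128\ell^42^{-\ell/2}$. So $\eta\le1/N$ for a small absolute $c$. Finally, $1/\min\{d,H\}\le\Delta/(2\bar H)$, and Lem. 2 completes the proof. $\square$

## F Analysis of Alg. 1: Proof of Thm. 4

### F.1 Initialization of the Parameters

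Let $\Theta$ be the $H$-fold product of a $1/(KH)$-net of the ball of radius $B$ in $\mathbb R^d$, contained in that ball. We may take $|\Theta|\le(1+2BKH)^{dH}$. For $\theta\in\Theta$ we have $|Z_\theta|\le\bar Z:=3HB$. Set
$$D=H(d+m),\qquad J=\lceil6D\log_2(2DK)\rceil,\qquad\iota=\log(5K|\Theta|/p),$$
$$\xi=\frac{32\bar Z\iota\sqrt K}\epsilon,\qquad\xi'=\frac{8\bar ZJ\iota}\epsilon,\qquad\beta=3\xi+\xi',\qquad\Gamma=\xi+\beta\sqrt{D+J}.$$

### F.2 Privacy Analysis

Fix a value of the public transcript $\big((\theta^t)_t,(\widetilde Z_k)_k\big)$. It determines the epochs and all policies. Given this value, replacing user $k$ changes only $\tau_k$. This changes $Z_{\theta^t}(\tau_k)$ and every score $F_t(\theta)$ by at most $2\bar Z$.

The density of the transcript is a product of one Laplace factor per user and at most $J$ exponential mechanism factors. By App. G, the Laplace factor of user $k$ changes by a ratio of at most $e^{\epsilon/2}$, and each exponential mechanism factor by at most $e^{\epsilon/(2J)}$. The other factors do not change. The transcript is thus $(\epsilon,0)$-DP, and the billboard lemma gives JDP.

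### F.3 Regret Analysis

**Expected errors.** For $\theta',\theta\in\Theta$, let $\mathcal E(\theta',\theta)$ be the expectation of $Z_\theta$ under $\pi_{\theta'}$. We use three facts.

(a) Telescoping gives $\mathcal E(\theta,\theta)=V_{\theta,1}(s_1)-V^{\pi_\theta}$.

(b) By the Bellman equation, $Z_{\theta^\star}$ has mean zero under every policy. The net point $\bar\theta$ nearest to $\theta^\star$ therefore satisfies $|\mathcal E(\theta',\bar\theta)|\le2/K$ for all $\theta'$. It also satisfies $V_{\bar\theta,1}(s_1)\ge V^\star-1/K$.

(c) By Asm. 3, each $Q_{\theta,h}-r_h-p_hV_{\theta,h+1}$ is linear in $(\phi,\psi)$. So the matrix $\mathcal E$ has rank at most $D$. Among its square submatrices of size equal to the rank, take one with the largest absolute determinant. By Cramer's rule, every column of $\mathcal E$ is a combination of the corresponding columns with coefficients in $[-1,1]$. Thus
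$$\mathcal E(\theta',\theta)=\langle\mathbf a(\theta'),\mathbf b(\theta)\rangle,\qquad\mathbf a(\theta'),\mathbf b(\theta)\in\mathbb R^D,\quad\|\mathbf a(\theta')\|_\infty\le\bar Z,\quad\|\mathbf b(\theta)\|_\infty\le1.$$

**The good event.** The following three bounds hold with high probability.

- For every $\theta\in\Theta$, all prefix sums of $Z_\theta(\tau_k)-\mathbb E[Z_\theta(\tau_k)\mid\text{past},\pi_k]$ are at most $2\bar Z\sqrt{2K\iota}$ in absolute value. By Azuma's inequality, this fails with probability at most $2K|\Theta|e^{-\iota}$.
- All prefix sums of the Laplace noises are at most $12\bar Z\iota\sqrt K/\epsilon$ in absolute value. By App. G, this fails with probability at most $2Ke^{-\iota}$.
- Every draw satisfies $F_t(\theta^t)\ge\max_\theta F_t(\theta)-\xi'$. By App. G, this fails with probability at most $K|\Theta|e^{-\iota}$.

We work on the event that all three hold, which has probability at least $1-p$.

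Consider any moment of epoch $t$, and let $n_t$ be the number of its active users so far. Taking differences of prefix sums gives
$$\big|S_t(\theta)-n_t\mathcal E(\theta^t,\theta)\big|\le\xi-2\quad\forall\theta\in\Theta,\qquad\Big|\sum_{k\in\text{epoch }t}\widetilde Z_k-n_t\mathcal E(\theta^t,\theta^t)\Big|\le\xi.\tag{10}$$

**Optimism and consistency.** By (b) and (10), the penalty in $F_t(\bar\theta)$ is zero. The inequality $F_t(\theta^t)\ge F_t(\bar\theta)-\xi'$ then has two consequences. First,
$$V^\star-V_{\theta^t,1}(s_1)\le1/K+\xi'/\sqrt K.\tag{11}$$
Second, the penalty of $\theta^t$ is at most $\xi'+2B\sqrt K\le\xi'+\xi$. With (10), this gives
$$n_{t'}\,|\mathcal E(\theta^{t'},\theta^t)|\le\beta\qquad\text{for all }t'<t.\tag{12}$$

**Number of epochs.** Suppose that the noisy sum reaches $\Gamma$ in all $J$ epochs, and evaluate each $n_t$ at the first moment it does. Put
$$\mathbf a_t=n_t\mathbf a(\theta^t),\qquad\Lambda_t=\beta^2I+\sum_{t'<t}\mathbf a_{t'}\mathbf a_{t'}^\top.$$
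By (10), $\langle\mathbf a_t,\mathbf b(\theta^t)\rangle\ge\beta\sqrt{D+J}$. By (12), $\|\mathbf b(\theta^t)\|_{\Lambda_t}^2\le\beta^2(D+J)$. Cauchy–Schwarz gives $\|\mathbf a_t\|_{\Lambda_t^{-1}}\ge1$, so $\det\Lambda_{t+1}\ge2\det\Lambda_t$.

On the other hand, $\|\mathbf a_t\|_2^2\le DK^2\beta^2$. Bounding the determinant through the trace yields $2^J\le(1+JK^2)^D$. This is impossible, because $2^J\ge(2DK)^{6D}$ and $J\le7D^2K$.

**Conclusion.** It follows that in every epoch, including the last, the noisy sum is below $\Gamma$ before the final user. By (10), $n_t\mathcal E(\theta^t,\theta^t)\le\Gamma+\xi+\bar Z$ at the end of the epoch. By (a) and (11),
$$R(K)\le1+\xi'\sqrt K+J(\Gamma+\xi+\bar Z)=\widetilde O\Big(\frac{D^{3/2}d^{3/2}H^3(\sqrt K+D)}\epsilon\Big).$$
If $\sqrt K\ge D$, this is the stated bound. Otherwise $R(K)\le HK\le HD\sqrt K$, which also implies it. $\square$

## G Differential Privacy Tools

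**Laplace mechanism** (Dwork and Roth, 2014). Shifting a $\mathrm{Lap}(s)$ variable by at most $\Delta$ changes its density by a factor of at most $e^{\Delta/s}$. For $\iota\ge1$, a sum of at most $K$ independent $\mathrm{Lap}(s)$ variables exceeds $3s\iota\sqrt K$ in absolute value with probability at most $2e^{-\iota}$. This follows from Chernoff's bound at $\lambda=1/(2s\sqrt K)$, where the moment generating function satisfies $(1-s^2\lambda^2)^{-1}\le e^{2s^2\lambda^2}$.

**Exponential mechanism** (McSherry and Talwar, 2007). Sample $\theta$ from a finite set $\Theta$ with probability proportional to $\exp(\epsilon_0F(\theta)/(2\Delta))$. Changing every score by at most $\Delta$ changes every probability by a factor of at most $e^{\epsilon_0}$. The sampled score is below $\max F-2\Delta\iota/\epsilon_0$ with probability at most $|\Theta|e^{-\iota}$.

**Billboard lemma** (Hsu et al., 2016). If a public transcript is $(\epsilon,\delta)$-DP, and each user's output is a function of that transcript and their own data, then the algorithm is $(\epsilon,\delta)$-JDP.

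## H Auxiliary Results

**Claim 5.** For $F:\{\pm1\}^\ell\to\mathbb R$, $T:\mathcal X\to[-1,1]$ and $j$ uniform on $[n]^\ell$,
$$\mathbb E_j\big|\mathbb E_x[T(x)F(x[j])]\big|\le\Big(\sum_S\widehat F(S)^2n^{-|S|}\Big)^{1/2}.$$

*Proof.* Let $\widehat T(S,j)$ be the Fourier coefficient of $T$ at the monomial $\prod_{i\in S}x_{i,j_i}$. The inner expectation equals $\sum_S\widehat F(S)\widehat T(S,j)$. A given monomial arises from at most one set $S$, and then with probability $n^{-|S|}$ over $j$. By Parseval's identity, $\mathbb E_j\sum_Sn^{|S|}\widehat T(S,j)^2\le\mathbb E_xT(x)^2\le1$. Apply Cauchy–Schwarz over $(S,j)$. $\square$

**Claim 6.** For $t=32q$ and $\ell=2^{17}q$, there exist $(\beta_i,\gamma_i)_{i\in[\ell]}$ satisfying (C1) and (C2).

*Proof.* Choose them independently and uniformly. For $(z,y)\ne(0,0)$, the entries of $C(z,y)$ are independent uniform signs. By Hoeffding's inequality and a union bound, (C1) fails with probability at most $2^{t+2}e^{-\ell/2048}=2^{t+2}e^{-2t}<1/2$. Each $\gamma_S$ with $S\ne\emptyset$ is uniform, so (C2) fails with probability at most $2^{19q}2^{-t}<1/2$. $\square$

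**Claim 7.** Let $\ell\ge6$ with $\ell\equiv2\pmod4$. Then $1\le\kappa_0\le\ell$ and $\kappa_1\ge(2\ell)^{-1/2}$. Moreover, for $|b|\le1$ and real $s$,
$$\mathbb E_w\big[\cosh(s\Sigma(w))(1+b\chi(w))\big]\le e^{\ell s^2}.$$

*Proof.* Jensen's inequality, conditionally on $w_1$, gives $\kappa_0\ge1$. The upper bound is immediate.

For $\kappa_1$, condition on $w_3,\dots,w_\ell$, whose sum $z$ is even. Then
$$\mathbb E_{w_1,w_2}\big[w_1w_2\,|z+w_1+w_2|\big]=\tfrac14\big(|z+2|+|z-2|-2|z|\big)=\mathbf 1\{z=0\}.$$
When $z=0$, exactly $i=(\ell-2)/2$ of these signs are negative. This number is even, so their product is $1$. Hence $\kappa_1=\binom{2i}{i}4^{-i}\ge1/(2\sqrt i)\ge(2\ell)^{-1/2}$.

Finally, since $\ell$ is even, the last expectation in the claim equals
$$\cosh^\ell s+b\sinh^\ell s\le(\cosh^2s+\sinh^2s)^{\ell/2}=(\cosh2s)^{\ell/2}\le e^{\ell s^2}.\qquad\square$$
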